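# Polynomial Time Near-Diameter Multi-Robot Path Planning on Grids for Every Goal Assignment at Local Density One Third

Claude

*Autonomous unpublished manuscript*

**Abstract.** For coordinating large fleets of labeled robots on an obstacle-free $m_1\times m_2\times m_3$ grid, $m_1\ge m_2\ge m_3$, Guo, Feng and Yu gave a polynomial time algorithm with makespan $m_1+2m_2+2m_3+o(m_1)$, with high probability, on random instances of density up to $\frac13$. At the same density, we obtain makespan $m_1+m_2+m_3+o(m_1)$ in deterministic polynomial time, for *every* assignment of goals to robots. We require the start set and the goal set to be balanced: up to a vanishing tolerance, each fills at most a third of every box in a given partition with sides $o(m_1)$. Random sets of density at most $\frac13$ are balanced with high probability. On random instances with a growing number of robots the bound is tight, so the asymptotic optimality ratio falls from as much as $\frac53$ to $1$. For even side lengths we also treat higher densities. Balanced sets of any fixed density $\rho<1$ need makespan at most $m_1+2m_2+2m_3-2\sqrt{(1-\rho)m_2m_3}+o(m_1)$. Every instance, even on a full grid, needs at most $m_1+2m_2+2m_3+O(1)$. All three results extend to any fixed dimension.

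## I. Introduction

Multi-robot path planning (MRPP) asks for collision-free paths that take many labeled robots to their goals. It arises in warehouse automation, parcel sorting and the reconfiguration of UAV formations, where fleets are large and dense. Minimizing the makespan is NP-hard even on obstacle-free grids [4], so one looks for efficient algorithms with guarantees close to the optimum.

Guo, Feng and Yu [1] route random instances of density $\frac13$ on a 3D grid in $m_1+2m_2+2m_3+o(m_1)$ steps, against a lower bound of $m_1+m_2+m_3-o(m_1)$. Their upper bound uses randomness only to ensure that the starts and goals are evenly spread. It holds however the goals are assigned, which matters because formation changes such as reflections and transpositions are far from random. To achieve this, their method traverses two of the three axes twice.

In this work, we show that the extra $m_2+m_3$ is unnecessary. At the same density, and still for every assignment, the makespan can be reduced to the diameter of the grid plus lower-order terms. The table lists our bounds and the best earlier explicit bounds known to us. Terms $o(m_1)$ are omitted, and bounds for random sets hold with high probability.

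| Start and goal sets | Earlier bound | This paper, for every assignment |
|---|---|---|
| Random, density $\le\frac13$ | $m_1+2m_2+2m_3$ [1] | $m_1+m_2+m_3$ (Theorem IV.1) |
| Random, fixed density $\rho<1$ | $m_1+2m_2+2m_3$ if $\rho\le\frac12$ [3] | $m_1+2m_2+2m_3-2\sqrt{(1-\rho)m_2m_3}$, even sides (Theorem IV.3) |
| Arbitrary | $4m_1+8m_2+8m_3$, or $3m_1+4m_2+4m_3$ at density $\le\frac12$ [3] | $m_1+2m_2+2m_3$, even sides (Theorem IV.2) |

The main algorithm has two levels. At the upper level, we unfold the grid into a torus and send each robot through a random waypoint, rejecting waypoints that make the trip too long. The expected density then never exceeds three times its initial bound, at any place or time. At the lower level, one-way lanes let robots travel along all axes simultaneously, at full speed, through nearly full regions. The factor three and the nearly lossless lanes together give density $\frac13$.

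**Related Work.** The method of [1] extends a 2D algorithm of Guo and Yu [2], and their journal paper [3] adds the higher densities in the table. These works use the Rubik Table decomposition [6], which is also the classical way to route permutations on product graphs [7]. Demaine et al. [4] and Yu [5] give constant-factor approximations for arbitrary grid instances, with large constants. Their guarantees are relative to the optimum of each instance, whereas ours are stated in terms of the side lengths.

Several of our ideas come from packet routing, where a node may hold several packets at once. Random waypoints are due to Valiant and Brebner [8]. Square 2D meshes can be routed in diameter time with constant queues [9]. Suel [10] comes close to the diameter in higher dimensions. As we recall it, he uses waypoints that are not too far from either endpoint, and this is the idea behind Theorem IV.3. We also recall the choice between a waypoint and its antipode from Vöcking's work on hypercubes [11], and claim no novelty for it. Periodic timing that lets one-way streams cross without stopping is familiar in traffic control [12]. Our contribution is a load bound that counts moving and waiting robots at every instant, together with its realization with one robot per vertex and no constant-factor loss in time or space.

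## II. Preliminaries

### A. Multi-Robot Path Planning on Grids

Write $[a]=\{0,\dots,a-1\}$. Fix $k\ge2$ and consider the grid graph on $V=[m_1]\times\dots\times[m_k]$, where $m_1\ge\dots\ge m_k\ge2$ and $m_1\ge3$. Put
$$m=m_1,\qquad N=|V|,\qquad D=m_1+\dots+m_k,\qquad \Delta=m^{3/4}\sqrt{\log m}.$$
The diameter is $D-k$.

An instance consists of a start set $S\subseteq V$, a goal set $G\subseteq V$, and a bijection $S\to G$ called the *assignment*. In one step, each robot stays or moves to a neighbor. As in [1], [3], two robots may neither share a vertex nor exchange places along an edge. The *makespan* is the number of steps in the plan. Plans can be run backwards, and they remain valid when robots are deleted, so we may add virtual robots.

**Definition II.1 (Balanced Set).** A set $X\subseteq V$ is *$(\rho,r)$-balanced* if each $[m_i]$ has a partition into intervals of length at most $r$ such that every resulting box $C$ satisfies $|X\cap C|\le(\rho+m^{-1/4})|C|$.

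The partitions are part of the input and may differ for $S$ and $G$. For random sets, one fixed partition works (Proposition IV.1). Hidden constants depend only on $k$ and $\rho$. "Polynomial time" means deterministic time polynomial in $N$.

### B. Rubik Tables and Box Shuffles

We use two classical facts. By König's theorem, a regular bipartite multigraph splits into perfect matchings, which can be found in polynomial time. Odd–even transposition sort orders $q$ items on a path in $q$ rounds, whichever parity goes first [15].

**Proposition II.1 (Rubik Table Decomposition [6], [7]).** *Every permutation of a $k$-dimensional box is a product of $2k-1$ permutations, each acting within the lines parallel to one axis, with the axes in the order $k,\dots,2,1,2,\dots,k$. The factors can be found in polynomial time.*

The next lemma is also known [4], [5]. We include its short proof.

**Lemma II.1 (Box Shuffle).** *Suppose a box has longest side $a\ge3$ and another side at least $2$. Any placement of labeled robots in it can be changed into any other in $O(a)$ steps, without leaving the box. The plan is computable in polynomial time.*

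*Proof.* Fill the box with virtual robots. Proposition II.1 and odd–even sort give $O(a)$ rounds of disjoint transpositions along edges. Each edge lies in a $2\times3$ subgrid. In that subgrid, rotate the left square clockwise, then the right square clockwise, then the boundary counterclockwise. This exchanges two robots adjacent on the boundary and restores the other four. Together with boundary rotations, it generates all permutations of the subgrid, so each transposition takes $O(1)$ steps. Each subgrid used in a round meets $O(1)$ others. A round therefore splits into $O(1)$ batches of disjoint subgrids. ∎

This lemma handles bounded $m$, so we assume from now on that $m$ is sufficiently large.

## III. Methods

### A. Blocks, Cells and the Overall Algorithm

Set
$$\ell=4\lceil m^{1/4}\rceil,\quad L=\ell^2,\quad\lambda=\ell^3,\quad \delta=\frac{\lceil\sqrt{3(k+2)\ln m}\,\rceil}{\ell},\quad\eta=3(k+1)\delta .$$
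The quantities $\lambda$, $m/\ell$ and $\eta m$ are all $O(\Delta)$. Axis $i$ is *long* if $m_i\ge\lambda$, and *short* otherwise. Let $1,\dots,d$ be the long axes. The case $d=1$ is treated separately in Lemma IV.7, so assume $d\ge2$.

For $i\le d$ let $q_i=\lfloor m_i/L\rfloor-1$, and let $Q=\sum_{i\le d}q_i$. Then $QL\le D$. The *coarse grid* is $H=\prod_{i\le d}\{0,\dots,q_i\}$. Its node $y$ represents the *block*
$$\prod_{i\le d}\{y_iL,\dots,(y_i+1)L-1\}\times\prod_{i>d}[m_i],$$
whose volume we denote by $B$. The node and its block are *interior* if $0<y_i<q_i$ for all $i\le d$.

Each block is cut into *cells* of volume $M=\ell^d$, with side $\ell$ on long axes and side $1$ on short axes. The position of a cell within its block is its *offset*.

A *route* is a sequence of $T$ pairs $(y_t,u_t)$ with $u_t\in\{0,\pm e_1,\dots,\pm e_d\}$ and $y_t,\,y_t+u_t\in H$. It asks a robot to go from block $y_t$ to block $y_t+u_t$ in *round* $t$. Except in Theorem IV.3, we always have $y_{t+1}=y_t+u_t$.

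> **Algorithm 1** (for $(\frac13,r)$-balanced $S$ and $G$)
>
> 1. Squeeze the start configuration into the interior blocks, with at most $\rho'B$ robots per block, where $\rho'=\frac13+O(1/\ell)$. Compute the corresponding squeeze of the goal configuration.
> 2. Set $T=\lceil3\rho'Q/(1-\eta)\rceil$. Give each robot the distribution on routes described in Section III-B.
> 3. Fix one route and one offset per robot so that no cell is overloaded.
> 4. Shuffle each block to bring its robots to the cells with their offsets.
> 5. Execute the $T$ rounds on the lanes of Section III-C.
> 6. Shuffle each block into the squeezed goal configuration, and run the goal squeeze backwards.

### B. Choosing Waypoints on the Unfolded Grid

Let $\Gamma=\prod_{i\le d}\mathbb Z_{2q_i}$. For $x\in\Gamma$, let $|x_i|\in\{0,\dots,q_i\}$ be the cyclic distance from $x_i$ to $0$, and let $|x|=\sum_i|x_i|$. The *fold*
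$$\psi(x)=(|x_1|,\dots,|x_d|)$$
maps $\Gamma$ onto $H$ and sends each edge to an edge along the same axis. Every node and every directed edge of $H$ has at most $2^d$ preimages. Interior nodes have exactly $2^d$.

For $w\in\Gamma$, let $\gamma_w$ be the shortest path from $0$ to $w$ that corrects coordinates $1,\dots,d$ in order. When $|w_i|=q_i$, a fair coin picks the direction on axis $i$.

A *trial* for a robot makes three independent uniform choices: a preimage $a$ of its start block, a preimage $b$ of its goal block, and a waypoint $z\in\Gamma$. Its two *legs* are the folded paths $\psi(a+\gamma_{z-a})$ and $\psi(b+\gamma_{z-b})$. The trial is *accepted* if
$$|z-a|+|z-b|\le T.$$
In an accepted trial, the robot follows the first leg during the first $|z-a|$ rounds and then waits at $\psi(z)$. It follows the second leg backwards during the last $|z-b|$ rounds. The robot's route distribution is that of a trial conditioned on acceptance.

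### C. One-Way Lanes with Four Phases

Give each vertex the *phase*
$$\phi(x)=x_1-x_2+\sum_{3\le i\le d}x_i+2\sum_{i<j\le d}x_ix_j\pmod4 .$$
For $i\le d$, the increment $\phi(x+e_i)-\phi(x)$ equals $\pm1+2\sum_{j\le d,\,j\ne i}x_j$, with the minus sign only for $i=2$. This is $1$ or $-1$ modulo $4$. Orient every edge along a long axis so that the phase increases by one. The orientation has three properties.

* **(P1)** Each line along a long axis is one-way. Shifting it by one along another long axis reverses its direction.
* **(P2)** Each square $\{2s,2s+1\}\times\{2s',2s'+1\}$ in the first two coordinates is a directed cycle. Indeed, at its lowest corner the increments along $e_1$ and $e_2$ are opposite, and (P1) determines the other two edges.
* **(P3)** If every robot follows an arc at every step, then no two robots exchange places, and robots with different initial phases never meet.

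In each round, every phase $c\in\mathbb Z_4$ is given a *separating axis* $j(c)\in\{1,2\}$. The vertices then split into $2\ell$ *lanes*
$$\Lambda(c,s)=\{x:\ \phi(x)=c,\ \lfloor x_{j(c)}/2\rfloor\equiv s \pmod{\ell/2}\},\qquad s\in[\ell/2].$$
Each lane is assigned either to waiting or to a long axis $i\ne j(c)$. A robot that begins on a waiting lane circles its square from (P2) for $L$ steps. A robot that begins on a lane of axis $i$ follows its one-way line along that axis for $L$ steps.

## IV. Theoretical Analysis

We first establish lemmas for the individual steps of Algorithm 1.

**Lemma IV.1 (Squeezing).** *Fix $\rho\in(0,1)$ and let $d\ge2$. There is a number $\rho'$ with $\rho\le\rho'\le\rho+O(1/\ell)$ such that robots on any $(\rho,r)$-balanced set can be moved into the interior blocks, at most $\rho'B$ per block, in $O(r+\lambda)$ steps.*

*Proof.* Merging intervals of the partition preserves the density bound. Merge each short axis into one interval, and each long axis into intervals of length between $\ell$ and $r+2\ell$. Put
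$$\theta=(\rho+m^{-1/4})^{1/d}+1/\ell,\qquad\theta'=\theta/(1-3/\ell).$$
Both are less than $1$ for large $m$.

Let $Z=\{\lfloor j/\theta\rfloor:j=0,1,\dots\}$. An interval of length $h\ge\ell$ contains at least $\theta h-1\ge(\rho+m^{-1/4})^{1/d}h$ elements of $Z$. Each box therefore has room for all its robots on vertices whose long coordinates lie in $Z$. Box shuffles put them there in $O(r+\lambda)$ steps.

Next, on one long axis at a time, apply the strictly increasing map
$$\lfloor j/\theta\rfloor\mapsto L+\lfloor j/\theta'\rfloor .$$
All robots move towards their targets at unit speed. At time $t$, a robot going from $v$ to $v'$ is at the median of $v-t$, $v'$ and $v+t$. The strict order on each line is thus preserved, and there are no collisions. Each displacement is at most $L+1+3m/\ell=O(\lambda)$.

On axis $i$ we have $j<\theta m_i$. The new coordinate is therefore at least $L$ and less than $L+m_i(1-3/\ell)\le m_i-2L<q_iL$, so the robot ends in an interior block. An interval of length $L$ contains at most $\theta'L+1$ of the new coordinates. Hence $\rho'=(\theta'+1/L)^d$ works. ∎

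**Lemma IV.2 (Acceptance Probability).** *If $Q\le T\le2Q$, a trial is accepted with probability at least $T/(2Q)$.*

*Proof.* Fix $a$ and $b$, and put $h(z)=|z-a|+|z-b|$ and $\sigma=T-Q$. Let $\mathbf q=(q_1,\dots,q_d)$. Since $|x|+|x+\mathbf q|=Q$ for all $x\in\Gamma$,
$$h(z)+h(z+\mathbf q)=2Q .$$
Take a shortest path $v_0=0,\dots,v_Q=\mathbf q$ and extend it by $v_{j+Q}=v_j+\mathbf q$ to a closed walk indexed by $\mathbb Z_{2Q}$. For a given $z$, let $J=\{j:h(z+v_j)>Q+\sigma\}$. For $j\in J+Q$ we then have $h(z+v_j)<Q-\sigma$.

The values of $h$ on $J$ and on $J+Q$ differ by at least $2\sigma+2$, while $h$ changes by at most $2$ along an edge. If $J$ is nonempty, the cycle therefore has two gaps between $J$ and $J+Q$, each with at least $\sigma$ indices. This gives $|J|\le Q-\sigma$, which also holds if $J$ is empty. Averaging over $z$ bounds the rejection probability by $(Q-\sigma)/(2Q)=1-T/(2Q)$. ∎

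We say that a family of route distributions has *loads* $f_0(t),\dots,f_d(t)$ if the following hold for every node $y$ and round $t$:

* the expected number of robots with $(y_t,u_t)=(y,0)$ is at most $f_0(t)B$;
* for each $i\ge1$ and each sign, the expected number with $(y_t,u_t)=(y,\pm e_i)$ is at most $f_i(t)B/2$.

The next lemma is the central estimate. For $T=Q$, it says that the density at most triples.

**Lemma IV.3 (Load Bound).** *Suppose all starts and goals lie in interior blocks, with at most $\rho'B$ starts and at most $\rho'B$ goals per block. If $Q\le T\le2Q$, the distributions of Section III-B have loads satisfying*
$$\sum_{i=1}^df_i(t)\le\frac{2\rho'Q}T,\qquad\sum_{i=0}^df_i(t)\le\frac{3\rho'Q}T$$
*in every round, for every assignment.*

*Proof.* Let $w$ be uniform in $\Gamma$. Let $p_i(t)$ be the probability that $\gamma_w$ has a $t$-th edge and that this edge is along axis $i$. By reflection symmetry, each of its two directions has probability $p_i(t)/2$. Put $p(t)=\sum_ip_i(t)=\Pr(|w|\ge t)$.

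First consider unconditioned trials. For each $x\in\Gamma$, the expected number of robots with $a=x$ is at most $\rho'B/2^d$. Moreover, $z-a$ is uniform and independent of $a$. Sum over $x$, and then over the at most $2^d$ preimages under $\psi$. For every directed edge $e$ of $H$ along axis $i$, and every node $y$, this gives
$$\mathbb E\,\#\{\text{robots whose first leg has }e\text{ as its }t\text{-th edge}\}\le\rho'B\,p_i(t)/2,\tag1$$
$$\mathbb E\,\#\{\text{robots with }\psi(z)=y\text{ and }|z-a|<t\}\le\rho'B\,(1-p(t)).\tag2$$
The same bounds hold for second legs, with $b$ in place of $a$. None of these bounds involves the assignment.

By Lemma IV.2, conditioning on acceptance multiplies each probability by at most $\kappa=2Q/T$. Put $t'=T+1-t$. A robot that moves in round $t$ uses either edge $t$ of its first leg or, backwards, edge $t'$ of its second leg. A robot that waits satisfies both $|z-a|<t$ and $|z-b|<t'$, so we may use the smaller of the two bounds (2). We may therefore take
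$$f_i(t)=\kappa\rho'\bigl(p_i(t)+p_i(t')\bigr)\quad(i\ge1),\qquad f_0(t)=\kappa\rho'\bigl(1-\max\{p(t),p(t')\}\bigr).$$

The variables $|w|$ and $Q-|w|=|w+\mathbf q|$ have the same distribution. Since $T\ge Q$,
$$p(t')=\Pr(|w|\le Q-T+t-1)\le\Pr(|w|\le t-1)=1-p(t).$$
Thus $\sum_{i\ge1}f_i(t)\le\kappa\rho'$, and
$$\sum_{i\ge0}f_i(t)=\kappa\rho'\bigl(1+\min\{p(t),p(t')\}\bigr)\le\tfrac32\kappa\rho'.\qquad∎$$

We now turn loads into collision-free motion. In a round, each robot lies in a cell $C$ and has a request $u\in\{0,\pm e_1,\dots,\pm e_d\}$ such that $C+Lu$ is also a cell. Call the round *admissible* if there are nonnegative integers $\nu_0,\dots,\nu_d$ with
$$\sum_{i=0}^d\nu_i\le2\ell,\qquad\lceil2\nu_1/\ell\rceil+\lceil2\nu_2/\ell\rceil\le4,\tag3$$
such that every cell has at most $\nu_0M/(2\ell)$ requests $0$, and at most $\nu_iM/(4\ell)$ requests for each of $e_i$ and $-e_i$. In particular, no cell has more than $M$ requests.

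**Lemma IV.4 (Executing a Round).** *In an admissible round, every robot can be moved from its cell $C$ to $C+Lu$, all within $L+O(\ell)$ steps.*

*Proof.* Each phase has $\ell/2$ lanes. Give separating axis $2$ to $\lceil2\nu_1/\ell\rceil$ phases, and separating axis $1$ to the others. By (3), we can assign $\nu_1$ lanes of the first kind to axis $1$, and $\nu_2$ lanes of the second kind to axis $2$. Waiting and the axes $i\ge3$ can use either kind, and enough lanes remain to give them $\nu_0$ and $\nu_i$ lanes respectively.

Within a cell, lane $\Lambda(c,s)$ consists of the vertices of phase $c$ in a slab of thickness two along axis $j(c)$. The slab has $2M/\ell$ vertices. For a long axis $i\ne j(c)$, it is a union of segments of length $\ell$ along that axis. By (P1), half of these segments point each way, and a quarter of each segment has phase $c$. The lane thus has $M/(2\ell)$ vertices in the cell, with $M/(4\ell)$ for each direction of axis $i$. Box shuffles in the cells place every robot on a vertex that serves its request, in $O(\ell)$ steps.

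Now perform the $L$ steps of Section III-C. Each robot reaches its requested cell. By (P3), there are no exchanges, and two robots that meet must have the same initial phase $c$. Neither of them ever changes $\lfloor x_{j(c)}/2\rfloor$, so they began on the same lane. They therefore follow the same rule: both move along the one-way lines of one axis, or both circle the squares. Either rule is injective on vertices, so distinct robots do not meet. ∎

**Lemma IV.5 (Rounding).** *Let $T\le m$, and give each robot an explicit rational distribution on polynomially many routes. Suppose that in every round the loads satisfy $\sum_{i\ge0}f_i\le1-\eta$, and either $f_1+f_2\le\frac23$ or $f_1=0$. Then in polynomial time we can choose an offset and a route of positive probability for each robot so that all rounds are admissible.*

*Proof.* Choose routes from their distributions and offsets uniformly, all independently. For a given round, cell and request, the number $X$ of robots concerned is a sum of independent indicators. Its mean is at most $\mu$, where $\mu=f_0M$ or $\mu=f_iM/2$ according to the request. Since $\mathbb E(1+\delta)^X\le e^{\delta\mu}$, $\mu\le M$ and $M\ge\ell^2$,
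$$\mathbb E\,(1+\delta)^{X-\lceil\mu+\delta M\rceil}\le e^{M(\delta-(1+\delta)\ln(1+\delta))}\le e^{-\delta^2M/3}\le m^{-k-2}.$$
There are at most $(2d+1)TN/M\le m^{k+1}$ such counts. The sum $\Phi$ of the corresponding exponentials therefore has mean less than $1$.

Following [13], fix the robots' choices one at a time without increasing the conditional mean of $\Phi$. That mean is an explicit sum of products, so this takes polynomial time. At the end $\Phi<1$, and every count is at most $\mu+\delta M$.

Take $\nu_i=\lceil2\ell(f_i+2\delta)\rceil$, except that $\nu_1=0$ when $f_1=0$. These numbers cover all requests. Since $\delta\ge1/\ell$, we have $\nu_i\le2\ell(f_i+3\delta)$, and so $\sum_i\nu_i\le2\ell$. If $f_1=0$, the second condition in (3) follows. Otherwise $2(\nu_1+\nu_2)/\ell\le\frac83+24\delta\le3$, so the two ceilings sum to less than $5$. ∎

For thin grids and for full grids, we need one more primitive. A *ladder* is a grid $[2q]\times[2]$. Its $s$-th *square* is $\{2s,2s+1\}\times[2]$. Give it the phases of Section III-C with $d=2$. A *track* consists of the robots that begin at a given phase, so on a full ladder each track has one robot per square.

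**Lemma IV.6 (Full-Speed Ladder Shuffle).** *On a full ladder, the four tracks can simultaneously realize four arbitrary permutations of the $q$ squares in $2q$ steps.*

*Proof.* Square $s$ is the directed cycle
$$(2s,0)\to(2s+1,0)\to(2s+1,1)\to(2s,1)\to(2s,0),$$
with phases $2s,\,2s+1,\,2s+2,\,2s+3$. By default, all robots advance around their squares.

For $0\le s<q-1$, call the vertices $(2s+1,0)$ and $(2s+2,1)$ *gate $s$*. Both have phase $2s+1$. Opening the gate for one step exchanges their successors, giving the moves
$$(2s+1,0)\to(2s+2,0),\qquad(2s+2,1)\to(2s+1,1).$$
Both moves follow arcs, and the gates are disjoint. Any set of open gates therefore gives a legal step. An open gate makes two robots of the same track trade squares $s$ and $s+1$. All other robots keep their squares.

A track occupies the even gates when its current phase is $1$, and the odd gates when it is $3$. In $2q$ steps, each track thus receives $q$ alternating rounds of odd–even transposition sort, independently of the other tracks. Sort each track by target square. ∎

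**Lemma IV.7 (Thin Grids).** *If $d=1$ and $S,G$ are $(\frac13,r)$-balanced, every assignment can be routed in $m_1+O(r+\lambda)$ steps.*

*Proof.* The cross-section has $A=m_2\cdots m_k\ge2$ vertices and a Hamiltonian path. Pairing consecutive vertices on this path gives $g=\lfloor A/2\rfloor\ge A/3$ disjoint ladders of length $2\lfloor m_1/2\rfloor$. A *slice* is a set $\{x:x_1\in\{2s,2s+1\}\}$ with $2s+1<m_1$. It contains $4g$ ladder vertices.

Merge the partition into boxes with full cross-section and lengths $h$ between $8$ and $r+16$. Such a box holds at most $hA/2$ robots. It contains at least $(h-2)/2$ slices, and hence at least $2g(h-2)\ge hA/2$ ladder vertices. Box shuffles move all robots onto ladders in $O(r+\lambda)$ steps. Treat the goals in the same way, and fill the ladders with virtual robots.

Join each robot's start slice to its goal slice. The resulting bipartite multigraph is $4g$-regular. Split it into perfect matchings, and give one matching to each of the $4g$ tracks. Box shuffles on groups of two or three consecutive slices put each robot on its track, within its own slice, in $O(\lambda)$ steps. Lemma IV.6 takes all robots to their goal slices in at most $m_1$ steps. Further box shuffles finish in $O(r+\lambda)$ steps. ∎

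We can now prove the main result.

**Theorem IV.1 (Makespan Upper Bound).** *If $S$ and $G$ are $(\frac13,r)$-balanced, then for every assignment a plan of makespan at most*
$$m_1+\dots+m_k+O\bigl(r+m_1^{3/4}\sqrt{\log m_1}\bigr)$$
*can be computed in polynomial time.*

*Proof.* If $d=1$, use Lemma IV.7. Otherwise run Algorithm 1, with $\rho'$ from Lemma IV.1. For large $m$, the value $T=\lceil3\rho'Q/(1-\eta)\rceil$ satisfies $Q\le T\le2Q\le m$. Lemma IV.3 gives
$$\sum_{i\ge0}f_i\le1-\eta,\qquad f_1+f_2\le\tfrac23.$$
Lemma IV.5 then supplies routes and offsets for which all rounds are admissible. In particular, the first round assigns at most $M$ robots to each cell, so Step 4 is possible. Translation by $Lu$ preserves offsets, so Lemma IV.4 executes the rounds one after another. Every robot ends in the block of its squeezed goal.

The squeezes and block shuffles take $O(r+\lambda)$ steps. The rounds take
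$$T\,(L+O(\ell))\le\Bigl(\frac{3\rho'D}{1-\eta}+L\Bigr)\bigl(1+O(1/\ell)\bigr)=D+O(\Delta)$$
steps. A trial has $O(|\Gamma|)$ possible outcomes, so the route distributions can be listed explicitly. The remaining computations are matchings, sorting and Lemma IV.5, all of which take polynomial time. ∎

Next we specialize to the random sets considered in [1].

**Proposition IV.1 (Random Sets Are Balanced).** *Let $r=2\lceil m^{3/4}\rceil$. A uniformly random set of $n\le\rho N$ vertices is $(\rho,r)$-balanced, for a fixed partition, with probability at least $1-m^ke^{-2m^{1/4}}$.*

*Proof.* Cut axis $1$ into intervals of length between $r/2$ and $r$, and the other axes into single points. By Hoeffding's inequality for sampling without replacement [14], a box $C$ violates the density bound with probability at most $e^{-2|C|/\sqrt m}\le e^{-2m^{1/4}}$. There are at most $m^k$ boxes. ∎

The matching lower bound is the corner argument of [1].

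**Proposition IV.2 (Asymptotic Makespan Lower Bound).** *Let $S$ and $G$ be independent uniformly random sets of size $n$, with a uniformly random assignment. With probability at least $1-2e^{-\sqrt n/2}$, every plan has makespan at least $(1-2n^{-1/(4k)})D-k$.*

*Proof.* Put $\alpha=n^{-1/(4k)}$, and take boxes with sides $\lceil\alpha m_i\rceil$ at two opposite corners. By Hoeffding's inequality, at least $\alpha^kn/2$ robots start in the first box, except with probability $e^{-\sqrt n/2}$. Given this, the probability that none of them has its goal in the second box is at most $(1-\alpha^k)^{\alpha^kn/2}\le e^{-\sqrt n/2}$. The distance between the boxes is at least $(1-2\alpha)D-k$. ∎

**Corollary IV.1 (Asymptotic Optimality Ratio).** *Let $S$ and $G$ be independent uniformly random sets of size $n\le N/3$, with $n\to\infty$. With high probability, Theorem IV.1 routes all $n!$ assignments within makespan $D+O(\Delta)$, and the worst assignment requires $D-o(m_1)$ steps. For a uniformly random assignment, the computed plan is $(1+o(1))$-optimal with high probability.*

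*Proof.* Combine Theorem IV.1 with Propositions IV.1 and IV.2. The event that $S$ and $G$ are balanced does not depend on the assignment. ∎

We finish with densities above $\frac13$, on grids with even sides. First, the leading term of [1] can be achieved with no assumption on density or distribution.

**Theorem IV.2 (Arbitrary Instances).** *If all $m_i$ are even, every instance with up to $N$ robots can be solved in polynomial time with makespan at most $m_1+2(m_2+\dots+m_k)+O(1)$.*

*Proof.* Fill the grid with virtual robots, and cut it into cubes of side $2$. By König's theorem, the robots split into $2^k$ teams, each with one start and one goal in every cube. Each team defines a permutation of the grid of cubes. Factor these permutations by Proposition II.1, and execute corresponding factors of all teams together.

For a factor along axis $i$, cut each line of cubes along that axis into $2^{k-2}$ ladders. These provide $2^k$ tracks, one per team. Place each robot on its team's track within its current cube. This takes $O(1)$ steps, using box shuffles on groups of two or three cubes consecutive along axis $1$. Lemma IV.6 then executes the factor in $m_i$ steps. After the last factor, another $O(1)$ steps put every robot on its goal. ∎

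For balanced sets, any constant fraction of free space lowers the coefficients of this bound.

**Theorem IV.3 (Intermediate Densities).** *Fix $\rho\in(0,1)$. Suppose all $m_i$ are even and $S,G$ are $(\rho,r)$-balanced. Let $W=U_2+\dots+U_k$, where the $U_i$ are independent and uniform on the real intervals $[0,m_i]$. If $\Pr(W>R)\le(1-\rho)/2$, then every assignment can be routed in polynomial time with makespan at most $m_1+2R+O(r+\Delta)$.*

*Proof.* If $d=1$, use Theorem IV.2. Otherwise squeeze both configurations by Lemma IV.1, and put $\rho''=\rho'/(1-\eta)=\rho+O(\eta)<1$. Let $\Gamma'=\prod_{2\le i\le d}\mathbb Z_{2q_i}$, and let $w$ be uniform in $\Gamma'$. Let $T'$ be the least integer with
$$\Pr(|w|>T')\le(1-\rho'')/2 .$$

We first show that $T'L\le R+O(\Delta)$. Put $D'=D-m_1$. We may assume $R\le D'$, and the symmetry of $W$ gives $R\ge D'/2$. The density of $W$ is symmetric and log-concave, so its tail function is convex on $[D'/2,D']$ and vanishes at $D'$. Set $\varepsilon=(\rho''-\rho)/(1-\rho)=O(\eta)$ and $R'=(1-\varepsilon)R+\varepsilon D'$. Then
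$$\Pr(W>R')\le(1-\varepsilon)(1-\rho)/2=(1-\rho'')/2 .$$
The variable $|w_i|$ is distributed as the integer nearest to $q_iU_i/m_i$, and $q_i/m_i\le1/L$. Hence $T'\le R'/L+k$, which proves the claim.

Now run the trials of Section III-B on $\Gamma'$, ignoring the first coordinate. Accept a trial if $|z-a|\le T'$ and $|z-b|\le T'$. By the union bound, this has probability at least $\rho''$. The route has two halves of $T'$ rounds each.

* In the first half, the robot follows its first leg and then waits. Its first block coordinate is that of its start.
* In the second half, it waits and then follows its second leg backwards. Its first block coordinate is that of its goal.

Estimates (1) and (2), now for $\Gamma'$, apply to each value of the first block coordinate. After conditioning, the first half has loads
$$f_1=0,\qquad f_i=(1-\eta)p_i(t)\quad(i\ge2),\qquad f_0=(1-\eta)(1-p(t)).$$
The second half has the same loads in reverse order. They sum to $1-\eta$ in each round, so Lemma IV.5 makes all $2T'$ rounds admissible. By Lemma IV.4, these rounds take at most $2R+O(\Delta)$ steps.

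Between the halves, a robot changes only its first block coordinate. Each line of blocks along axis $1$ is a box with even sides, length at most $m_1$, and other sides at most $\lambda$. Round $T'+1$ assigns at most $M$ robots to each cell. Theorem IV.2, applied in all these boxes simultaneously, brings the robots to those cells in $m_1+O(\lambda)$ steps. The squeezes and the first and last block shuffles add $O(r+\lambda)$ steps. ∎

**Corollary IV.2 (Three Dimensions).** *For $k=3$, even sides, fixed $\rho\in(0,1)$ and $(\rho,o(m_1))$-balanced $S$ and $G$, every assignment can be routed in polynomial time with makespan at most*
$$m_1+2m_2+2m_3-2\sqrt{(1-\rho)m_2m_3}+o(m_1).$$

*Proof.* We have $\Pr(U_2+U_3>m_2+m_3-s)\le s^2/(2m_2m_3)$. Apply Theorem IV.3 with $R=m_2+m_3-\sqrt{(1-\rho)m_2m_3}$. ∎

For example, on a cube of even side $m$ with random sets of density $\frac12$, this gives $(5-\sqrt2)m+o(m)\approx3.59m$ with high probability. The bound in [3] is $5m+o(m)$.

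## V. Conclusion

In this study, we showed that balanced fleets of density $\frac13$ can realize any goal assignment within the grid diameter plus lower-order terms, in polynomial time and in any fixed dimension. This closes the gap between the upper and lower bounds of [1] while keeping the guarantee for all assignments. On grids with even sides, we also improved the known bounds at higher densities, up to full occupancy.

The results are asymptotic and concern obstacle-free grids. The lower-order terms are large at practical sizes, and we report no experiments. An assignment with only short trips may have an optimum far below the diameter, and we claim no approximation ratio for it. We leave open whether makespan $m_1+m_2+m_3+o(m_1)$ is achievable for every instance on a full grid whose sides all grow.

## References

[1] T. Guo, S. W. Feng and J. Yu, "Polynomial time near-time-optimal multi-robot path planning in three dimensions with applications to large-scale UAV coordination," IROS, 2022. arXiv:2207.02735.

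[2] T. Guo and J. Yu, "Sub-1.5 time-optimal multi-robot path planning on grids in polynomial time," RSS, 2022. arXiv:2201.08976.

[3] T. Guo and J. Yu, "Expected 1.x makespan-optimal multi-agent path finding on grid graphs in low polynomial time," *J. Artificial Intelligence Research*, 2024. arXiv:2408.05385.

[4] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," *SIAM J. Computing* 48, 2019.

[5] J. Yu, "Constant factor time optimal multi-robot routing on high-dimensional grids in mostly sub-quadratic time," arXiv:1801.10465, 2018.

[6] M. Szegedy and J. Yu, "On rearrangement of items stored in stacks," WAFR, 2020.

[7] N. Alon, F. R. K. Chung and R. L. Graham, "Routing permutations on graphs via matchings," *SIAM J. Discrete Mathematics* 7, 1994.

[8] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," STOC, 1981.

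[9] T. Leighton, F. Makedon and I. G. Tollis, "A $2n-2$ step algorithm for routing in an $n\times n$ array with constant-size queues," *Algorithmica* 14, 1995.

[10] T. Suel, "Improved bounds for routing and sorting on multi-dimensional meshes," SPAA, 1994.

[11] B. Vöcking, "Almost optimal permutation routing on hypercubes," STOC, 2001.

[12] X. Lin, M. Li, Z.-J. M. Shen, Y. Yin and F. He, "Rhythmic control of automated traffic, Part II: Grid network rhythm and online routing," arXiv:2010.05416, 2020.

[13] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *J. Computer and System Sciences* 37, 1988.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. American Statistical Association* 58, 1963.

[15] D. E. Knuth, *The Art of Computer Programming*, vol. 3, 2nd ed., Section 5.3.4, Addison-Wesley, 1998.
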